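\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}

\title{Sharp convergence bounds for the inner iterations\\ of the JDSVD-V method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JDSVD-V method of Huang and Jia projects $m$ approximate singular triplets of a cluster out of the Jacobi--Davidson correction equation and then applies MINRES. Their convergence theorem requires $\|A\|(\sin\phi+\sin\psi)^2$ to be smaller than the distance from the target to the singular values outside the cluster, where $\phi$ and $\psi$ measure the errors of the left and right subspaces. Its convergence factor deteriorates as these angles grow. We replace this hypothesis by a weaker one that involves only the target, the angles, the cluster and its neighbors. For $m\ge2$ we show that no convergence guarantee in terms of the same data exists when the new hypothesis fails. When it holds, unpreconditioned MINRES in exact arithmetic satisfies, at every step, a bound whose convergence factor is that of the exact singular subspaces; the angles and $m$ enter only a prefactor. This convergence factor is optimal over matrices of all sizes, for largest, smallest and interior clusters. We also determine exactly the best bound that is independent of $m$. A main tool is a majorization inequality between the canonical angles and the singular values of the projected matrix. Analogous upper bounds are proved for the Hermitian JD-V method, where angles up to $\pi/4$ are allowed if the cluster consists of the eigenvalues nearest to the target.
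\end{abstract}

\section{Introduction}\label{sec:1}
Consider a large matrix $A\in\R^{M\times N}$, $M\ge N$, with singular value decomposition (SVD)
\[
A=[u_1,\dots,u_M]\,\diag\{\sigma_1,\dots,\sigma_N\}\,[v_1,\dots,v_N]^T ,
\]
where the middle factor is $M\times N$. A target $\tau\ge0$ is given, and singular triplets $(\sigma_i,u_i,v_i)$ with $\sigma_i$ near $\tau$ are wanted. We number the triplets so that $\sigma_1,\dots,\sigma_m$, $m<N$, form a cluster near $\tau$ and $\sigma_{m+1}$ is the nearest to $\tau$ of the others. Put $U_m=[u_1,\dots,u_m]$, $V_m=[v_1,\dots,v_m]$ and $\Sigma_m=\diag\{\sigma_1,\dots,\sigma_m\}$.

Hochstenbach's Jacobi--Davidson method JDSVD \cite{hoch} enlarges a pair of subspaces by an approximate solution of a symmetric correction equation. Most of the work goes into these inner solves, even though modest accuracy is enough \cite{hj19}. A cluster makes them expensive, because $\sigma_2,\dots,\sigma_m$ produce eigenvalues of the coefficient matrix close to zero.

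Huang and Jia \cite{hj} therefore propose JDSVD-V, which projects out approximations to all columns of $U_m$ and $V_m$. Let $\phi$ and $\psi$ be the largest canonical angles between the approximate and the exact left and right subspaces. Their main result \cite[Theorem~3.6]{hj} assumes
\begin{equation}\label{old}
\delta_m:=\|A\|(\sin\phi+\sin\psi)^2<|\sigma_{m+1}-\tau|.
\end{equation}
It widens the spectrum of the ideally projected matrix by $\delta_m$ and applies the MINRES bounds for one interval or for two intervals of equal length. Huang \cite{huang} has since obtained a theorem of the same form for Hermitian eigenproblems. To our knowledge these are the best bounds available for the two methods. In both, the admissible angles shrink like the square root of the gap relative to the whole spectrum, so the hypothesis is most restrictive for the hardest problems.

Several related questions are well studied. Notay \cite{notay} and van den Eshof \cite{eshof} analyze the Hermitian correction equation with one projected vector, and Kahl and Rittich \cite{kr} treat deflated CG with a perturbed subspace. It is classical that isolated eigenvalues only delay a Krylov solver \cite{al,dtt}. Christiansen, Simon and Zinchenko \cite{csz} bound residual polynomials on real sets by means of Green functions, and Dukes and Zinchenko \cite{dz} and Alpan and Zinchenko \cite{az} allow isolated points. To apply this theory to JDSVD-V, one must know how many singular values an inexact two-sided projection moves into the gap, and how far it moves them, singly and jointly.

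In this paper we answer these questions and improve the theorem of \cite{hj} in three ways. First, we replace \eqref{old} by the weakest possible hypothesis on the same kind of data, for $m\ge2$. For the smallest singular values, for instance, $\phi+\psi<\arccos(\tau/\sigma_{m+1})$ is sufficient, whatever $\|A\|$ is. Second, we prove that under this hypothesis the subspace errors do not affect the convergence factor. They contribute a prefactor, which we bound in terms of the individual canonical angles. Third, we find the optimal convergence factor. For interior clusters its exponent can exceed that of \cite{hj} by an arbitrarily large ratio, even when $\delta_m=0$. The lower bounds are worst cases over matrices of all sizes, with Ritz residuals as right-hand sides.

Section~\ref{sec:2} describes the correction equation. Section~\ref{sec:3} contains the analysis, with the main results in Theorems~\ref{thm:main} and~\ref{thm:sharp}. Section~\ref{sec:4} treats the Hermitian method, Section~\ref{sec:5} evaluates the bounds in two examples, and Section~\ref{sec:6} gives conclusions.

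We write $\|\cdot\|$ for the 2-norm and $\RR(\cdot)$ for the column space. As in the analysis of \cite{hj}, the shift is $\tau$, arithmetic is exact, and MINRES starts from zero without a preconditioner.

\section{The correction equation of JDSVD-V}\label{sec:2}
Let $(\theta_i,\tilde u_i,\tilde v_i)$, $i=1,\dots,m$, be Ritz triplets of $A$. By this we mean that $\wt U_m=[\tilde u_1,\dots,\tilde u_m]$ and $\wt V_m=[\tilde v_1,\dots,\tilde v_m]$ have orthonormal columns and
\[
\wt U_m^TA\wt V_m=\Theta_m=\diag\{\theta_1,\dots,\theta_m\},\qquad\theta_i\ge0.
\]
No ordering of the $\theta_i$ is imposed. Complete $\wt U_m$ and $\wt V_m$ to orthogonal matrices $[\wt U_m,\wt P]$ and $[\wt V_m,\wt Q]$, and set $\wt W=\diag\{\wt P,\wt Q\}$ and
\[
C=\wt P^TA\wt Q,\qquad
\cA=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad
\cC=\begin{bmatrix}0&C\\C^T&0\end{bmatrix},\qquad
r_1=\begin{bmatrix}A\tilde v_1-\theta_1\tilde u_1\\A^T\tilde u_1-\theta_1\tilde v_1\end{bmatrix}.
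\]
Then $r_1\in\RR(\wt W)$, and we assume $r_1\ne0$. The correction equation of JDSVD-V is
\begin{equation}\label{corr}
\wt W\wt W^T(\cA-\tau I)\wt W\wt W^Tw=-r_1,\qquad w\in\RR(\wt W).
\end{equation}
For $m=1$ it is the equation of JDSVD.

In the basis $\wt W$ the coefficient matrix is $\cC-\tau I$. Let $\Pi_j$ be the set of real polynomials $f$ of degree at most $j$ with $f(\tau)=1$. The $j$th MINRES residual $r_{\mathrm{in},j}$ satisfies
\begin{equation}\label{minres}
\rho_j:=\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}
=\min_{f\in\Pi_j}\frac{\|f(\cC)\wt W^Tr_1\|}{\|r_1\|}
\le\MM_j(K):=\min_{f\in\Pi_j}\max_{x\in K}|f(x)|
\end{equation}
for every compact $K$ that contains the spectrum of $\cC$. This spectrum consists of $\pm\mu_k$, where $\mu_1\ge\dots\ge\mu_{N-m}$ are the singular values of $C$, together with $0$ if $M>N$.

We describe the singular values of $A$ by numbers $0<a<d<b<\beta$ with $a<\tau<b$, and distinguish three cases:
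\begin{center}
\begin{tabular}{llll}
case & $\sigma_1,\dots,\sigma_m$ lie in & $\sigma_{m+1},\dots,\sigma_N$ lie in & the set $E$\\ \hline
(i) largest & $(a,d]$ & $[0,a]$ & $[-a,a]$\\
(ii) smallest & $[0,d]$ & $[b,\beta]$ & $[-\beta,-b]\cup[b,\beta]$\\
(iii) interior & $(a,d]$ & $[0,a]\cup[b,\beta]$ & $[-\beta,-b]\cup[-a,a]\cup[b,\beta]$
\end{tabular}
\end{center}
\emph{All conditions and terms derived from $b$ or $\beta$ are omitted in case} (i), \emph{and those derived from $a$ are omitted in case} (ii). Let $j_o=\min\{1,M-N\}$. In case (ii) with $j_o=1$ we assume $\tau>0$ and put $Z=\{0\}$. Otherwise $Z=\emptyset$. For exact singular subspaces the spectrum of $\cC$ lies in $E\cup Z$.

Let $\phi_1\ge\dots\ge\phi_m$ be the canonical angles between $\RR(\wt U_m)$ and $\RR(U_m)$, and $\psi_1\ge\dots\ge\psi_m$ those between $\RR(\wt V_m)$ and $\RR(V_m)$. Put $\phi_i=\psi_i=0$ for $i>m$. Up to zeros, $\sin\phi_i$ and $\sin\psi_i$ are the singular values of $U_m^T\wt P$ and $V_m^T\wt Q$. From now on $\phi,\psi\in[0,\pi/2]$ are any upper bounds for $\phi_1,\psi_1$, and
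\begin{equation}\label{star}
a_*=\max_{0\le s\le\phi,\ 0\le t\le\psi}(a\cos s\cos t+d\sin s\sin t),\qquad
b_*=b\cos\phi\cos\psi-d\sin\phi\sin\psi .
\end{equation}

\section{Convergence analysis of MINRES}\label{sec:3}

\subsection{The singular values of the projected matrix}
Let $p$ be the number of singular values of $A$ in $[b,\beta]$, with $p=0$ in case (i), and let $(\Sigma_+,U_+,V_+)$ be the corresponding partial SVD. We first bound each $\mu_k$ separately.

\begin{theorem}\label{thm:incl}
{\rm(a)} We have $b_*\le\mu_k\le\beta$ for $k\le p$, and at most $2m$ of these $\mu_k$ are smaller than $b$.

{\rm(b)} For $1\le i\le N-m-p$,
\begin{equation}\label{ai}
\mu_{p+i}\le a_i:=\min\Big\{a_*,\ \sqrt{a^2+(d^2-a^2)\sin^2\min\{\phi_i,\psi_i\}}\Big\}.
\end{equation}
In particular, at most $m$ of these $\mu_{p+i}$ are larger than $a$.
\end{theorem}

\begin{proof}
(a) Write $\wt P=[u_{m+1},\dots,u_M]P_1+U_mP_2$ and $\wt Q=[v_{m+1},\dots,v_N]Q_1+V_mQ_2$. Then
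\[
C=P_1^T\diag\{\sigma_{m+1},\dots,\sigma_N\}Q_1+P_2^T\Sigma_mQ_2 .
\]
The matrix $P_1$ is square and $P_1^TP_1=I-P_2^TP_2$, so its singular values are at least $\cos\phi$. Those of $Q_1$ are at least $\cos\psi$. Hence the $p$th largest singular value of the first term is at least $b\cos\phi\cos\psi$. The second term has norm at most $d\sin\phi\sin\psi$, so $\mu_p\ge b_*$. Also $\mu_1\le\|A\|\le\beta$.

Up to orthogonal transformations, $C$ arises from $A$ by deleting $m$ rows and $m$ columns. By interlacing, $\mu_k$ is at least the $(k+2m)$th largest singular value of $A$. Thus $\mu_k\ge b$ for $k\le p-2m$.

(b) The space $\mathcal Y=\{y\in\RR(\wt Q):V_+^Ty=0\}$ has codimension at most $p$ in $\RR(\wt Q)$. For unit vectors $x\in\RR(\wt P)$ and $y\in\mathcal Y$, write $\|U_m^Tx\|=\sin s$ and $\|V_m^Ty\|=\sin t$ with $0\le s\le\phi$ and $0\le t\le\psi$. Then
\[
|x^TAy|\le a\cos s\cos t+d\sin s\sin t\le a_*,\qquad
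\|Ay\|^2\le a^2+(d^2-a^2)\sin^2t .
\]
The first inequality and the min-max principle give $\mu_{p+1}\le a_*$. After $i-1$ further linear conditions on $y$ we have $t\le\psi_i$, so the second gives $\mu_{p+i}^2\le a^2+(d^2-a^2)\sin^2\psi_i$. The same argument for $A^T$ gives this bound with $\phi_i$.
\end{proof}

Part (a) leaves open whether $2m$ singular values can all be close to $b_*$. The next theorem limits their joint displacement. We use the triangle inequality of Qiu, Zhang and Li \cite{qzl}: for each $k$, the sum of the $k$ largest canonical angles is a metric on the subspaces of a given dimension.

\begin{theorem}\label{thm:major}
In cases {\rm(ii)} and {\rm(iii)}, let $\gamma_i=\arccos\min\{1,\mu_{p+1-i}/b\}$ for $i=1,\dots,p$. Then
\begin{equation}\label{major}
\sum_{i=1}^k\gamma_i\le\sum_{i=1}^k(\phi_i+\psi_i),\qquad k=1,\dots,p.
\end{equation}
\end{theorem}

\begin{proof}
Scale $A$ so that $b=1$. The space $\RR(\wt P)\cap\RR([U_+,U_m])$ has dimension at least $p$. Choose $p$ orthonormal vectors in it, written as $X=U_+X_1+U_mX_2$. Choose $Y=V_+Y_1+V_mY_2$ in $\RR(\wt Q)$ in the same way. The $i$th largest singular values of $X_2$ and $Y_2$ are at most $\sin\phi_i$ and $\sin\psi_i$. The $p\times p$ matrix
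\[
D=X^TAY=X_1^T\Sigma_+Y_1+X_2^T\Sigma_mY_2
\]
is a compression of $C$, so its $i$th smallest singular value is at most $\mu_{p+1-i}$.

Both $\Gamma=\Sigma_+^{-1}$ and $\Sigma_m$ are diagonal contractions. We form their standard orthogonal dilations. With $\Delta=(I-\Gamma^2)^{1/2}$ and $\Delta_m=(I-\Sigma_m^2)^{1/2}$, put
\[
O=\begin{bmatrix}\Gamma&\Delta&&\\ \Delta&-\Gamma&&\\ &&\Sigma_m&\Delta_m\\ &&\Delta_m&-\Sigma_m\end{bmatrix},\qquad
\widehat X=\begin{bmatrix}X_1&0\\0&I_p\\X_2&0\\0&0\end{bmatrix},\qquad
\widehat Y=\begin{bmatrix}Y_1&0\\0&I_p\\Y_2&0\\0&0\end{bmatrix}.
\]
Here $O$ is orthogonal, and $\widehat X$ and $\widehat Y$ have orthonormal columns. Let $\hat\gamma_1\ge\dots\ge\hat\gamma_{2p}$ be the canonical angles between $\RR(\widehat X)$ and $\RR(O\widehat Y)$. Their cosines are the singular values of
\[
\widehat D=\widehat X^TO\widehat Y=
\begin{bmatrix}X_1^T\Gamma Y_1+X_2^T\Sigma_mY_2&X_1^T\Delta\\ \Delta Y_1&-\Gamma\end{bmatrix}.
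\]
Since $\Gamma+\Delta\Gamma^{-1}\Delta=\Sigma_+$, we have
\[
\widehat D\begin{bmatrix}z\\ \Gamma^{-1}\Delta Y_1z\end{bmatrix}=\begin{bmatrix}Dz\\0\end{bmatrix},\qquad z\in\R^p.
\]
The vector to which $\widehat D$ is applied is at least as long as $z$. By the min-max principle, the $i$th smallest singular value of $\widehat D$ is at most that of $D$. Therefore $\gamma_i\le\hat\gamma_i$ for $i\le p$.

Let $\mathcal N$ be the span of the first $2p$ coordinate vectors. The nonzero sines of the angles between $\RR(\widehat X)$ and $\mathcal N$ are the nonzero singular values of $X_2$. Because $O\mathcal N=\mathcal N$, those between $\RR(O\widehat Y)$ and $\mathcal N$ are the nonzero singular values of $Y_2$. The triangle inequality through $\mathcal N$ gives \eqref{major}.
\end{proof}

\subsection{Bounds for residual polynomials}
For the moment let $E$ be any finite union of nondegenerate compact intervals with $\tau\notin E$. Let $g(x,z)$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole $z$, extended by zero to $E$. A \emph{gap} of a compact real set is a component of its complement in $\R\cup\{\infty\}$. Define
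\begin{equation}\label{GL}
G=g(\infty,\tau),\qquad
L=\sum_{\text{gaps }J\text{ of }E,\ \tau\notin J}\ \max_{x\in J}g(x,\tau),\qquad
g(F)=\sum_{x\in F}g(x,\tau)
\end{equation}
for finite sets $F$.

We need two standard facts; see \cite{ransford}. First, with $\nu_z$ the harmonic measure on $E$ seen from $z$,
\begin{equation}\label{PJ}
\log|z-x|=g(\infty,z)-g(x,z)+\int_E\log|s-x|\,d\nu_z(s),\qquad x\in\R,\ z\in\R\setminus E .
\end{equation}
Second, in the variable $\zeta=1/(x-\tau)$, the function $g(x,\tau)$ is a constant plus $\int\log|\zeta-s|\,d\nu(s)$, where $\nu$ is the equilibrium measure of the image of $E$. It is therefore concave in $\zeta$, hence unimodal, on each gap not containing $\tau$. In the gap containing $\tau$ it increases towards $\tau$ from both ends.

The next lemma is not new. The lower bound in \eqref{poly} is due to Schiefermayr \cite{schief}, the upper bound for $F=\emptyset$ is from \cite{csz}, and isolated points are treated in \cite{dz,az}. We include a short proof of the form we need, based on the method of \cite{csz}.

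\begin{lemma}\label{lem:poly}
Let $F\subset\R\setminus(E\cup\{\tau\})$ be finite and $K=E\cup F$. Then, for $j\ge1$,
\begin{equation}\label{poly}
\frac1{\cosh(jG)}\le\MM_j(K)\le2e^{L+g(F)-jG}.
\end{equation}
Moreover, $\liminf_{j\to\infty}e^{jG}\MM_j(K)\ge2e^{g(F)}$.
\end{lemma}

\begin{proof}
Let $f$ attain $\MM=\MM_j(K)$. Then $q(\zeta)=\zeta^jf(\tau+1/\zeta)$ minimizes $\max|q(\zeta)|/|\zeta|^j$ over the image of $K$ among monic polynomials of degree $j$. By the alternation theorem, this image contains points $\zeta_0<\dots<\zeta_j$ with $q(\zeta_k)=(-1)^{j-k}\MM|\zeta_k|^j$.

For $0<t<\pi$, the polynomial $q(\zeta)-\MM\zeta^j\cos t$ has the same signs at these points. It thus has exactly one zero in each interval $(\zeta_{k-1},\zeta_k)$. Let $x_k(t)\in\R\cup\{\infty\}$ be the corresponding values of $x$. The finite ones are the zeros of $f-\MM\cos t$. Apply \eqref{PJ} to the linear factors of $2(f/\MM-\cos t)$ and average over $t$, using
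\[
\frac1\pi\int_0^\pi\log|2(y-\cos t)|\,dt=\arcosh\max\{1,|y|\},\qquad y\in\R .
\]
The integral over $E$ vanishes because $|f|\le\MM$ there. We obtain
\begin{equation}\label{ident}
\arcosh\max\Big\{1,\frac{|f(z)|}{\MM}\Big\}
=jg(\infty,z)-\frac1\pi\int_0^\pi\sum_{k=1}^jg(x_k(t),z)\,dt .
\end{equation}
Taking $z=\tau$ gives the lower bound in \eqref{poly}.

For all but finitely many $t$, no $x_k(t)$ lies in $F$. Each gap of $K$ contains at most one $x_k(t)$, and the gap containing $\tau$ contains none. So for $z=\tau$ the sum in \eqref{ident} is at most the sum of the suprema of $g(\cdot,\tau)$ over the other gaps of $K$.

These gaps are the pieces into which $F$ cuts the gaps of $E$. In each gap of $E$ not containing $\tau$, select one piece whose closure contains the maximum point. The selected pieces contribute $L$. On every remaining piece the supremum is attained at the endpoint nearer to the maximum point, or to $\tau$. This endpoint lies in $F$, and different pieces give different endpoints. Hence the sum is at most $L+g(F)$. The upper bound follows from $\arcosh(1/\MM)\le\log(2/\MM)$.

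For the last assertion, fix $x\in F$ and a small $\epsilon>0$. Integrate \eqref{ident} over $z\in(x,x+\epsilon)$. The number of $x_k(t)$ outside $E$ is bounded independently of $j$, and $\int_x^{x+\epsilon}g(y,z)\,dz$ is bounded in $y$. Thus the integral is positive for large $j$, and $|f|>\MM$ somewhere in $(x,x+\epsilon)$. The same holds in $(x-\epsilon,x)$.

For large $j$ we have $\MM<1$, so the $x_k(t)$ extend continuously to $[0,\pi]$. Since $|f(x)|\le\MM$, one of them passes through $x$. It cannot cross a point where $|f|>\MM$, so it stays within $\epsilon$ of $x$. Using this for all $x\in F$ in \eqref{ident} gives $\arcosh(1/\MM)\le jG-g(F)+o(1)$. Finally, $\arcosh(1/\MM)=\log(2/\MM)+o(1)$.
\end{proof}

We return to the sets $E$ of Section~\ref{sec:2} and make these quantities explicit. Let
\begin{equation}\label{rates}
G_{\rm l}=\arcosh\frac\tau a,\quad
G_{\rm s}=\artanh\sqrt{\frac{b^2-\tau^2}{\beta^2-\tau^2}},\quad
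G_{\rm i}=\int_a^\tau\frac{(\xi^2-x^2)\,dx}{\sqrt{(x^2-a^2)(b^2-x^2)(\beta^2-x^2)}},
\end{equation}
where $\xi\in(a,b)$ makes the same integral over $(a,b)$ vanish. Put
\begin{equation}\label{Lambda}
\eta=\sqrt{\frac{\beta^2-\tau^2}{\beta^2-b^2}},\qquad
\Lambda=\begin{cases}1&\text{in case (i)},\\
e^{2G_{\rm s}}&\text{in case (ii) with }j_o=0,\\
2\eta b\,e^{2G_{\rm s}}/\tau&\text{in case (ii) with }j_o=1,\\
e^{G_{\rm l}+2G_{\rm s}}&\text{in case (iii)}.\end{cases}
\end{equation}
A singular value $x$ of $C$ outside $E$ contributes $h(x)=g(x,\tau)+g(-x,\tau)$ to the exponent in \eqref{poly}. We compare $h$ with
\[
h_a(x)=2\artanh\sqrt{\frac{1-a^2/x^2}{1-a^2/\tau^2}}\quad(a\le x<\tau),\qquad
h_b(x)=2\artanh\sqrt{\frac{b^2-x^2}{b^2-\tau^2}}\quad(\tau<x\le b).
\]

\begin{lemma}\label{lem:green}
In cases {\rm(i)}, {\rm(ii)} and {\rm(iii)}, $G$ equals $G_{\rm l}$, $G_{\rm s}$ and $G_{\rm i}$, respectively, and $e^{L+g(Z)}\le\Lambda$. On $[a,\tau)$ the function $h$ increases and $h\le h_a$, with equality in case {\rm(i)}. On $(\tau,b]$ it decreases and $h\le\eta h_b$, while $h\ge h_b$ in case {\rm(ii)}. Furthermore,
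\begin{equation}\label{Gi}
G_{\rm i}\ge\sqrt{\frac{(\tau-a)(b-\tau)}{\beta^2-a^2}} .
\end{equation}
\end{lemma}

\begin{proof}
Since $E=-E$, a comparison of poles and boundary values shows that $h(x)$ is the Green function for the set $\{y^2:y\in E\}$ with pole $\tau^2$, evaluated at $x^2$. This gives the monotonicity. Also $h(\infty)=2G$.

In cases (i) and (ii) the squared set is an interval. Its complement is mapped conformally onto the right half-plane by $\chi(z)=\sqrt{1-a^2/z}$ and by $\chi(z)=\sqrt{(b^2-z)/(\beta^2-z)}$, respectively. Hence, for real $x\notin E$,
\begin{equation}\label{hchi}
h(x)=\log\left|\frac{\chi(x^2)+\chi(\tau^2)}{\chi(x^2)-\chi(\tau^2)}\right| .
\end{equation}
As $\chi(\infty)=1$, this yields $G_{\rm l}$ and $G_{\rm s}$. In case (i) it gives $h=h_a$, and $L=0$.

In case (ii), $\chi(x^2)>1$ for $|x|>\beta$. There $g(x,\tau)\le h(x)\le2G_{\rm s}$, so $L\le2G_{\rm s}$. For $\tau>0$, \eqref{hchi} gives $g(0,\tau)=\arcosh(\eta b/\tau)\le\log(2\eta b/\tau)$. On $(\tau,b]$ put $y=\sqrt{b^2-x^2}$ and $y_0=\sqrt{b^2-\tau^2}$. Differentiation gives
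\[
\frac{dh_b}{dy}=\frac{2y_0}{y_0^2-y^2},\qquad
\frac{dh}{dy}=\frac{2y_0}{y_0^2-y^2}\sqrt{\frac{\beta^2-\tau^2}{\beta^2-x^2}} .
\]
Both functions vanish at $y=0$, so $h_b\le h\le\eta h_b$.

In case (iii), $E$ contains the sets of cases (i) and (ii), so its Green function is at most theirs. The upper bounds for $h$ follow, and the unbounded gap contributes at most $2G_{\rm s}$ to $L$. For $x<-a$, the Green function of case (i) is at most its value at infinity. Hence the gap $(-b,-a)$ contributes at most $G_{\rm l}$. The formula for $G_{\rm i}$ is the standard Schwarz--Christoffel integral for $[0,a^2]\cup[b^2,\beta^2]$ (see \cite{dtt}), after the substitution $z=x^2$.

For \eqref{Gi} we use the classical Chebyshev polynomial of a circular arc. Write $x=\beta\cos t$ with $t\in[0,\pi]$, and let $t_b<t_\tau<t_a$ correspond to $b,\tau,a$. With $t_0=(t_a+t_b)/2$ and $T_{2j}$ the Chebyshev polynomial, set
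\[
\ell(t)=\frac{\cos((t-t_0)/2)}{\cos((t_a-t_b)/4)},\qquad Q(t)=T_{2j}(\ell(t)),\qquad \cosh\frac\gamma2=\ell(t_\tau),\quad\gamma>0.
\]
Then $Q$ is a trigonometric polynomial of degree $j$, and $|Q|\le1$ outside $(t_b,t_a)$ modulo $2\pi$. So $Q(t)+Q(-t)$ is a polynomial in $x$ of degree at most $j$. It is bounded by $2$ on $E$ and is at least $\cosh(j\gamma)-1$ at $\tau$. By \eqref{poly}, $\cosh(j\gamma)-1\le2\cosh(jG)$ for all $j$, whence $G\ge\gamma$. Moreover,
\[
\frac{\gamma^2}{16}\ge\tanh^2\frac\gamma4=\frac{\ell(t_\tau)-1}{\ell(t_\tau)+1}
=\tan\frac{t_a-t_\tau}4\tan\frac{t_\tau-t_b}4\ge\frac{(t_a-t_\tau)(t_\tau-t_b)}{16}.
\]
Since $|dt/dx|\ge(\beta^2-a^2)^{-1/2}$ on $[a,b]$, \eqref{Gi} follows.
\end{proof}

\subsection{The convergence theorem}
Let $E_*$, $G_*$ and $\Lambda_*$ denote $E$, $G$ and $\Lambda$ with $a_*,b_*$ in place of $a,b$.

\begin{theorem}\label{thm:main}
In any of the cases {\rm(i)--(iii)}, assume that the numbers in \eqref{star} satisfy
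\begin{equation}\label{hyp}
a_*<\tau<b_* .
\end{equation}
Then \eqref{corr} has a unique solution, and the following bounds hold for all $j\ge1$.

{\rm(a)} Independently of $m$,
\begin{equation}\label{b1}
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\le\MM_j(E_*\cup Z)\le2\Lambda_*e^{-jG_*}.
\end{equation}

{\rm(b)} With $G$ and $\Lambda$ from \eqref{rates} and \eqref{Lambda}, which do not depend on the angles,
\begin{equation}\label{b2}
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\le2\Lambda e^{S}e^{-jG},\qquad S=m\,h(a_*)+2m\,h(b_*).
\end{equation}

{\rm(c)} In cases {\rm(ii)} and {\rm(iii)}, assume also that $\phi_1+\psi_1<\alpha:=\arccos(\tau/b)$. Then, in all three cases, the bound in \eqref{b2} holds with
\begin{equation}\label{b3}
S=\sum_{i=1}^mh_a(a_i)+\eta\sum_{i=1}^m\log\frac{\sin\alpha+\sin(\phi_i+\psi_i)}{\sin\alpha-\sin(\phi_i+\psi_i)},
\end{equation}
where $a_i$ is given by the formula in \eqref{ai}.
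\end{theorem}

\begin{proof}
By Theorem~\ref{thm:incl}, the spectrum of $\cC$ lies in $E_*\cup Z$, which does not contain $\tau$. This gives unique solvability and, by \eqref{minres}, the first inequality in \eqref{b1}. The second follows from Lemmas~\ref{lem:poly} and~\ref{lem:green}, applied to $E_*$ with $F=Z$.

Next apply the two lemmas to $E$, with $F$ consisting of $Z$ and all $\pm\mu_k\notin E$. We obtain
\begin{equation}\label{basic}
\rho_j\le2\Lambda\exp\Big(\sum_{\mu_k\notin E}h(\mu_k)-jG\Big).
\end{equation}
By Theorem~\ref{thm:incl}, the sum runs over at most $m$ values in $(a,a_*]$ and at most $2m$ values in $[b_*,b)$. The monotonicity of $h$ proves (b).

For (c), the values below $\tau$ contribute at most $\sum_{i\le m}h_a(a_i)$ by \eqref{ai}. Those above $\tau$ contribute at most $\eta\sum_{i\le p}H(\gamma_i)$, where
\[
H(s)=h_b(b\cos s)=\log\frac{\sin\alpha+\sin s}{\sin\alpha-\sin s},\qquad
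H'(s)=\frac1{\sin(\alpha-s)}+\frac1{\sin(\alpha+s)} .
\]
Since $1/\sin$ is positive and convex on $(0,\pi)$, the function $H$ is increasing and convex on $[0,\alpha)$, and $H(0)=0$. Weak majorization implies the corresponding inequality for sums of an increasing convex function \cite[Chapter~II]{bhatia}. Thus Theorem~\ref{thm:major} gives $\sum_{i\le p}H(\gamma_i)\le\sum_{i\le m}H(\phi_i+\psi_i)$.
\end{proof}

\begin{remark}\label{rem:compare}
To compare with \cite{hj}, let $a$ and $b$ be the singular values adjacent to the cluster, $d$ its largest member, and $\beta=\|A\|$. From \eqref{star},
\[
a_*-a\le(d-a)\sin\phi\sin\psi\le\frac{d-a}{4\|A\|}\,\delta_m,\qquad
b-b_*\le b(\sin\phi+\sin\psi)^2=\frac b{\|A\|}\,\delta_m .
\]
So \eqref{old} implies \eqref{hyp}. In each case $E_*\cup Z$, shifted by $-\tau$, lies in the set on which \cite{hj} bounds its polynomial. Hence $\MM_j(E_*\cup Z)$ is at most the bound of \cite[Theorem~3.6]{hj} for every $j$.
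\end{remark}

\begin{remark}
Condition \eqref{hyp} has simple sufficient forms. Since $b_*\ge b\cos(\phi+\psi)$, we have $b_*>\tau$ if $\phi+\psi<\arccos(\tau/b)$. If $d-\tau\le\tau-a$, as is the case for the choice in Remark~\ref{rem:compare} when the cluster consists of the values nearest to $\tau$, then $a_*<\tau$ whenever $\sin\phi\sin\psi<1/2$. For such a cluster of largest singular values, angles below $\pi/4$ suffice however small the gap is.
\end{remark}

\begin{remark}
Lemma~\ref{lem:poly} also shows where JDSVD-V gains over JDSVD. Suppose that $\sigma_2,\dots,\sigma_m$ are positive, distinct and different from $\tau$. If only the exact $u_1$ and $v_1$ are projected out, the relevant set is $K=E\cup Z\cup\{\pm\sigma_2,\dots,\pm\sigma_m\}$. With $S_0=\sum_{i=2}^mh(\sigma_i)$,
\[
(2-o(1))\,e^{S_0-jG}\le\MM_j(K)\le2\Lambda e^{S_0-jG}.
\]
The worst-case bounds for the two equations therefore have the same asymptotic factor $e^{-G}$. JDSVD-V replaces a delay of $S_0/G$ steps by one of at most $S/G$ steps. Here $S_0$ is unbounded as the cluster contracts to $\tau$, whereas $S\to0$ with the angles.
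\end{remark}

\subsection{Sharpness}
Fix one of the three cases, the numbers $a,d,b,\beta,\tau$, angle bounds $\phi,\psi>0$, and in case (ii) the value of $j_o$. Let $\rho^\star_{j,m}$ be the supremum of $\rho_j$ over all matrices $A$, of any size, and all sets of $m$ Ritz triplets that satisfy the conditions of Section~\ref{sec:2} with these data.

\begin{theorem}\label{thm:sharp}
Let $j\ge1$.

{\rm(a)} If \eqref{hyp} fails and $m\ge2$, then $\rho^\star_{j,m}=1$. If moreover $a_*>\tau$ or $b_*<\tau$, there is a problem for which \eqref{corr} has no solution and MINRES never reduces the residual.

{\rm(b)} If \eqref{hyp} holds and $m\ge j+2$, then $\rho^\star_{j,m}=\MM_j(E_*\cup Z)$.

{\rm(c)} If \eqref{hyp} holds, then for every $m\ge1$,
\begin{equation}\label{lower}
\rho^\star_{j,m}\ge\frac1{\cosh(jG)},\qquad
\liminf_{j\to\infty}e^{jG}\rho^\star_{j,m}\ge2e^{(m-1)\max\{h(a_*),\,h(b_*)\}} .
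\end{equation}
In particular, $\lim_{j\to\infty}(\rho^\star_{j,m})^{1/j}=e^{-G}$ for each fixed $m$.
\end{theorem}

\begin{proof}
Call $y\in\R$ \emph{regular} if $|y|\in(0,a)\cup(b,\beta)$ or $y\in Z$. Call it \emph{exceptional} if it is not regular and $|y|\in(a,a_*)\cup(b_*,b)$. Take finitely many distinct nodes $y_k$ of these two kinds, not all in $Z$, such that the exceptional ones have at most $m-1$ different moduli. Take weights $w_k\ge0$ with sum one. We first construct an admissible problem for which
\begin{equation}\label{realize}
\rho_j^2=\min_{f\in\Pi_j}\sum_kw_kf(y_k)^2\qquad\text{for all }j .
\end{equation}

Let $J=(a,d)$, or $J=(0,d)$ in case (ii). Form $A_0$ as the direct sum of the following blocks.
\begin{itemize}
\item For each nonzero regular node $y$, take the $1\times1$ block $|y|$, with no Ritz vectors.
\item For each exceptional modulus $x$, take a block $\diag\{d',\sigma\}$ with $d'\in J$ and Ritz vectors $(\cos s,\sin s)^T$ and $\pm(\cos t,\sin t)^T$, where $0\le s<\phi$ and $|t|<\psi$. The sign makes the Ritz value nonnegative. This block contributes the entry $\sigma\cos s\cos t+d'\sin s\sin t$ to the projected matrix. By \eqref{star} and the intermediate value theorem, the entry can be made equal to $x$. Use $\sigma\in(0,a)$ and $t\ge0$ if $x\in(a,a_*)$, and otherwise $\sigma\in(b,\beta)$ and $t\le0$.
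\item Add $1\times1$ blocks with entries in $J$, each with Ritz vectors equal to $1$, until there are $m-1$ Ritz triplets.
\end{itemize}
Append a zero row if $Z\ne\emptyset$. Let $\wt W_0$ and $\cC_0$ be the matrices of Section~\ref{sec:2} for $A_0$ and these triplets. Each $y_k$ is an eigenvalue of $\cC_0$, with a unit eigenvector $q_k$. For $\theta_1\in J$ and $\epsilon>0$, define
\[
\begin{bmatrix}z_1\\z_2\end{bmatrix}=\wt W_0\sum_k\sqrt{w_k}\,q_k,\qquad
A=\begin{bmatrix}\theta_1&\epsilon z_2^T\\ \epsilon z_1&A_0\end{bmatrix}.
\]
Let $\tilde u_1$ and $\tilde v_1$ be the first coordinate vectors, and extend the other Ritz vectors by a leading zero. Since $z_1$ and $z_2$ are orthogonal to the left and right Ritz vectors of $A_0$, respectively, $\wt U_m^TA\wt V_m$ is diagonal. Also $\cC=\cC_0$ and $\wt W^Tr_1=\epsilon\sum_k\sqrt{w_k}\,q_k$, which gives \eqref{realize}.

At $\epsilon=0$ all required inequalities for the singular values and angles are strict, and the cluster is positive and separated from the other singular values. By continuity the problem is admissible for small $\epsilon>0$.

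We now choose the weights as in Greenbaum's worst-case construction \cite{green}. For $j+1$ nodes with Lagrange polynomials $l_k$, put $\lambda=\sum_k|l_k(\tau)|$ and $w_k=|l_k(\tau)|/\lambda$. Every $f\in\Pi_j$ satisfies
\[
1=\sum_kl_k(\tau)f(y_k)\le\lambda\Big(\sum_kw_kf(y_k)^2\Big)^{1/2}.
\]
Hence
\begin{equation}\label{nodes}
\rho^\star_{j,m}\ge1/\lambda=\MM_j(\{y_0,\dots,y_j\}),
\end{equation}
and the right side is continuous in the nodes. By the alternation theorem, every set $K$ as in Lemma~\ref{lem:poly} contains $j+1$ points on which the min-max value equals $\MM_j(K)$.

(a) If $a_*>\tau$ or $b_*<\tau$, then $\tau$ is exceptional. With $\tau$ as the only node, $\wt W^Tr_1$ is a null vector of the symmetric matrix $\cC-\tau I$. So \eqref{corr} has no solution and $\rho_j=1$ for all $j$. If $a_*=\tau$ or $b_*=\tau$, fix $j$ regular nodes and let one exceptional node tend to $\tau$. Then $\lambda\to1$ in \eqref{nodes}.

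(b) The regular and exceptional points are dense in $E_*\cup Z$. Approximate the $j+1\le m-1$ alternation points of this set by such points and use \eqref{nodes}. The reverse inequality is \eqref{b1}.

(c) Let $F_0$ consist of $m-1$ distinct points of $(a,a_*)$, or of $(b_*,b)$, and let $K=E\cup Z\cup F_0\cup(-F_0)$. Approximating the alternation points that lie in $E$ by regular points gives $\rho^\star_{j,m}\ge\MM_j(K)$. Apply Lemma~\ref{lem:poly}, and then let the points of $F_0$ tend to $a_*$, or to $b_*$. This proves \eqref{lower}. The limit follows from \eqref{lower} and \eqref{b2}.
\end{proof}

\begin{remark}
The prefactor $e^S$ cannot be removed. For $m\ge2$, the number $S$ in \eqref{b2} is at most $3m/(m-1)$ times the exponent in \eqref{lower}. In case (i) the ratio is $m/(m-1)$. In case (ii), with $\phi_i=\phi$, $\psi_i=\psi$ and $\phi+\psi<\alpha$, the ratio for \eqref{b3} is at most $\eta m/(m-1)$ in the limit $d\to b$, because then $b_*\to b\cos(\phi+\psi)$.
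\end{remark}

\subsection{A criterion in terms of residuals}
JDSVD-V selects Ritz triplets by their residuals, since the angles are unknown. The Schur complement argument used for quadratic residual bounds (see, e.g., \cite{mathias}) gives a version of Theorem~\ref{thm:main} in these terms.

\begin{theorem}\label{thm:res}
Suppose that the smallest and largest Ritz values satisfy $a<\theta_{\min}\le\theta_{\max}<b$. Let $\omega=\max\{\|A\wt V_m-\wt U_m\Theta_m\|,\|A^T\wt U_m-\wt V_m\Theta_m\|\}$ and
\[
a_{\rm r}=a+\frac{\omega^2}{\theta_{\min}-a},\qquad b_{\rm r}=b-\frac{\omega^2}{b-\theta_{\max}} .
\]
If $a_{\rm r}<\tau<b_{\rm r}$, then \eqref{b1} and \eqref{b2} hold with $a_{\rm r},b_{\rm r}$ in place of $a_*,b_*$, without any assumption on the angles.
\end{theorem}

\begin{proof}
The matrix $\cA$ is orthogonally similar to $\left[\begin{smallmatrix}T&R^T\\R&\cC\end{smallmatrix}\right]$, where $T$ has the eigenvalues $\pm\theta_i$ and $\|R\|=\omega$. Now $\cA-bI$ has $p$ nonnegative eigenvalues, and $T-bI$ is negative definite. By additivity of inertia, the left side of
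\[
\cC-bI+R(bI-T)^{-1}R^T\preceq\cC-b_{\rm r}I
\]
has $p$ nonnegative eigenvalues. Thus $\mu_p\ge b_{\rm r}$.

Similarly, $\cA-aI$ has $p+m$ positive eigenvalues and the nonsingular matrix $T-aI$ has $m$. So the left side of
\[
\cC-aI-R(T-aI)^{-1}R^T\succeq\cC-a_{\rm r}I
\]
has $p$ positive eigenvalues, and $\mu_k\le a_{\rm r}$ for $k>p$. The counts $2m$ and $m$ in Theorem~\ref{thm:incl} hold for all angles. The proof of Theorem~\ref{thm:main}(a) and (b) now applies unchanged.
\end{proof}

\section{The JD-V method for Hermitian eigenproblems}\label{sec:4}
In this section $A$ is Hermitian of order $n$. Its eigenvalues $\lambda_1,\dots,\lambda_m$ lie in $[c,d]\subset(a,b)$ and have the orthonormal eigenvector matrix $X_m$. The others lie in $E=[\lambda_-,a]\cup[b,\lambda_+]$, where $\lambda_-<a<\tau<b<\lambda_+$. For an extreme cluster, one interval and the terms belonging to it are omitted.

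JD-V \cite{huang} applies MINRES to the compression of $A-\tau I$ to $\RR(\wt X_m)^\perp$, where $\wt X_m$ holds $m$ Ritz vectors. Let $\vartheta_1\ge\dots\ge\vartheta_m$ be the canonical angles between $\RR(\wt X_m)$ and $\RR(X_m)$. With the eigenvalues ordered by distance from $\tau$, Theorem~3.4 of \cite{huang} assumes $3|\lambda_n-\tau|\sin^2\vartheta_1<|\lambda_{m+1}-\tau|$, and its convergence factor depends on $\vartheta_1$.

\begin{theorem}\label{thm:herm}
Let $a_i'=a+(d-a)\sin^2\vartheta_i$ and $b_i'=b-(b-c)\sin^2\vartheta_i$. If $a_1'<\tau<b_1'$, then, with $g$, $G$ and $L$ as in \eqref{GL} for the present set $E$,
\[
\frac{\|r_{\mathrm{in},j}\|}{\|r_1\|}\le2\exp\Big(L+\sum_{i=1}^m\big(g(a_i',\tau)+g(b_i',\tau)\big)\Big)e^{-jG},\qquad j\ge1 .
\]
The hypothesis holds for all $\vartheta_1\le\pi/4$ if $\max\{d-\tau,\tau-c\}<\min\{\tau-a,b-\tau\}$.
\end{theorem}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_{n-m}$ be the eigenvalues of the compression of $A$. Let $p$ be the number of eigenvalues of $A$ in $[b,\lambda_+]$, and put $\vartheta_i=0$ for $i>m$. There is a subspace of codimension at most $p+i-1$ in $\RR(\wt X_m)^\perp$ whose unit vectors $y$ are orthogonal to the corresponding $p$ eigenvectors and satisfy $\|X_m^*y\|\le\sin\vartheta_i$. For these vectors $y^*Ay\le a_i'$, so $\mu_{p+i}\le a_i'$. The same argument for $-A$ gives $\mu_{p+1-i}\ge b_i'$.

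Apply Lemma~\ref{lem:poly} with $F$ the set of all $\mu_k\notin E$, and use that $g(\cdot,\tau)$ increases towards $\tau$. This gives the bound. The last assertion follows from $\tau-a_1'=(\tau-a)\cos^2\vartheta_1-(d-\tau)\sin^2\vartheta_1$ and the analogous formula for $b_1'-\tau$.
\end{proof}

\section{Examples}\label{sec:5}
The numbers below are evaluations of the bounds for $\|A\|=\beta=1$. They are not measured iteration counts.

\begin{example}
Consider case (ii) with $M=N$, $m=10$, $b=\sigma_{m+1}=10^{-4}$ and $\tau=10^{-5}$. Condition \eqref{old} requires $\sin\phi+\sin\psi<0.0095$, while Theorem~\ref{thm:main} applies whenever $\phi+\psi\le1.47$.

Let all angles equal $0.02$. Then $\delta_m$ is more than $17$ times the gap, so the theorem of \cite{hj} does not apply. Formula \eqref{b3} gives $S<0.805$ and $\rho_j\le4.5\,e^{-jG}$ for all $j$. Even for exact singular subspaces, the min-max value $\MM_j(E)$ is at least $1/\cosh(jG)$, which is asymptotic to $2e^{-jG}$.
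\end{example}

\begin{example}
In case (iii), the bound of \cite{hj} with $\delta_m=0$ decays per step with the exponent
\[
\artanh\frac{\min\{\tau-a,\,b-\tau\}}{\beta+\tau}.
\]
For $\tau=0.98$, $a=\tau-10^{-5}$ and $b=\tau+10^{-3}$, this is below $5.1\times10^{-6}$, whereas \eqref{Gi} gives $G>5\times10^{-4}$. By \eqref{Gi}, the ratio of the two exponents tends to infinity as $a\to\tau$ with the other data fixed.
\end{example}

\section{Conclusions}\label{sec:6}
For $m\ge2$, condition \eqref{hyp} is necessary and sufficient for a MINRES convergence guarantee in JDSVD-V based on the data of Section~\ref{sec:2}. Under this condition and for each fixed $m$, the worst-case convergence factor over matrices of all sizes is $e^{-G}$, the factor of the exact singular subspaces. The subspace errors cost at most $S/G$ additional steps in the bound. The best bound valid for all $m$ is exactly $\MM_j(E_*\cup Z)$. We have also given upper bounds in terms of residuals and for the Hermitian JD-V method.

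The optimal prefactor for fixed $m$ has been enclosed between \eqref{b2} and \eqref{lower} but not determined exactly. Preconditioning, rounding errors and the outer iterations have not been analyzed.

\end{document}
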